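\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{$\square$\medskip}

\begin{document}

\title{ECF identification of sampled GARCH systems driven by Brownian motion and unknown jumps: the limit experiment and the exact minimax bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A continuous-time GARCH system with a smooth nonnegative kernel is observed at $N$ equidistant times in a fixed interval. The driving L\'evy process has a nonzero Brownian part of unknown variance. For every absolutely continuous L\'evy measure, without restrictions on moments, smoothness or jump activity, we determine the limit of the local experiments at rate $\sqrt N$. When the volatility jumps, the limit is a non-Gaussian shift and local asymptotic mixed normality fails. Under an identifiability condition we find the exact local minimax risk for the system parameters, for all bounded uniformly continuous losses. We also construct an empirical characteristic function (ECF) estimator that uses no knowledge of the noise. Its asymptotic risk tends to the minimax risk as its two tuning constants tend to zero in turn.

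\section{Basic properties of sampled GARCH systems}

In the models of Engle \cite{En} and Bollerslev \cite{Bo} the present volatility is a function of past squared returns. M\'anfay, Gerencs\'er and Orlovits \cite{MGO} took the innovations of such a model to be the increments of a L\'evy process over the sampling intervals. For a known noise law they proposed an ECF estimator whose covariance approaches that of maximum likelihood, and they left the case of unknown noise open. Their volatility is frozen between sampling times, so that the true parameter recovers the noise exactly.

If the L\'evy process also drives the volatility between sampling times, one obtains the COGARCH models of \cite{KLM,BCL}, and exact recovery is lost. These models have been estimated by moments \cite{HKLZ}, prediction-based estimating functions \cite{BN}, indirect inference \cite{RHK} and pseudo-likelihood \cite{MMS,IMR}. None of these papers gives a lower bound valid for all estimators. Such a bound cannot simply be borrowed from discrete time, as Wang \cite{Wa} showed for the diffusion limit of GARCH. Limit experiments for compound Poisson noise were studied in \cite{BM}. The total variation approximations of \cite{Cl} concern pure-jump equations with an observed state.

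In this paper we treat high-frequency data on a fixed interval, for noise with a Brownian part. For an absolutely continuous L\'evy measure we identify the limit experiment (Theorem \ref{th:limit}) and show that it is not mixed normal when the volatility jumps (Theorem \ref{th:nolamn}). For identifiable systems we compute the local minimax risk. An ECF method comes arbitrarily close to this risk without knowing the drift, the Brownian variance or the L\'evy measure (Theorem \ref{th:eff}).

Let $L=\sqrt c\,W+J$ on $[0,1]$. Here $c>0$, $W$ is a standard Brownian motion, and $J$ is an independent L\'evy process with no Gaussian part, arbitrary drift and L\'evy measure $\nu$. The system is
\begin{equation}\label{eq:sys}
G_t=\int_0^t\sigma_{s-}\,dL_s,\qquad
\sigma_t^2=V_t=\omega_\theta(t)+\int_{(0,t]}g_\theta(t-s)\,d[G]_s ,
\end{equation}
where $[G]$ is the quadratic variation. Put $h=1/N$, $t_n=nh$ and $I_n=(t_{n-1},t_n]$, and write $\Delta_n$ for an increment over $I_n$. We observe the returns $Y_n=\Delta_nG$, $1\le n\le N$. The following is assumed throughout.

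\medskip\noindent{\bf Condition 1.} The set $\Theta\subset\RR^d$ is compact and convex, and $\theta^*$ is an interior point. The functions $\omega_\theta(t)>0$ and $g_\theta(t)\ge0$ are infinitely differentiable on $\Theta\times[0,1]$.
\medskip

The basic example has $\theta=(\beta,\eta,\gamma)$ with positive components, and
\begin{equation}\label{eq:ex}
\omega_\theta(t)=e^{-\eta t}+\beta\int_0^te^{-\eta s}ds,\qquad g_\theta(t)=\gamma e^{-\eta t}.
\end{equation}
Then $dV=(\beta-(\eta-\gamma c)V)dt+\gamma V_-\,d[J]$, which is the COGARCH(1,1) model. The value $V_0=1$ is only a normalization, because the scale of $L$ is free. Nonnegative kernels given by matrix exponentials yield systems of higher order.

Since $d[G]=V_-\,d[L]$ and $[L]_t=ct+[J]_t$, the volatility solves a linear Volterra equation and is a function of $J$ alone. By Gronwall's inequality it depends continuously on $(\theta,c)$ in the uniform norm, $V$ and $1/V$ are at most $C$, and the variation of $\sigma$ on $(s,t]$ is at most $C([L]_t-[L]_s)$. Here $C$ depends only on $[J]_1$, locally uniformly in $(\theta,c)$. Integration by parts gives
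\begin{equation}\label{eq:parts}
\int_{(s,t]}\sigma_{r-}\,dL_r=\sigma_s(L_t-L_s)+\int_{(s,t]}(L_t-L_r)\,d\sigma_r .
\end{equation}
Thus such integrals are defined path by path and do not depend on a filtration. Given $J$, the returns are independent and Gaussian, with means and variances
\begin{equation}\label{eq:gauss}
\mu_n=\int_{I_n}\sigma_{s-}\,dJ_s,\qquad \varsigma_n^2=c\int_{I_n}V_s\,ds .
\end{equation}
We write $\nu_2(\rho)=\int_{|x|\le\rho}x^2\nu(dx)$, which tends to $0$ with $\rho$. Splitting off the jumps larger than $\rho$ shows that $\sup_{t\le h}|J_t|=o_P(\sqrt h)$.

For a trial value $\theta$ we invert the system as if it were a discrete GARCH model:
\begin{equation}\label{eq:inv}
v_n(\theta)=\omega_\theta(t_{n-1})+\sum_{i<n}g_\theta(t_{n-1}-t_i)Y_i^2,\qquad
\varepsilon_n(\theta)=\frac{Y_n}{\sqrt{h\,v_n(\theta)}} .
\end{equation}
The continuous counterpart of $v_n(\theta)$ is $V_t(\theta)=\omega_\theta(t)+\int_{(0,t]}g_\theta(t-s)\,d[G]_s$, in which $G$ is kept fixed. Unless stated otherwise, $G$, $V$, $g$ and $c$ refer to a fixed point $(\theta^*,c^*)$. Define
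$$
a_t=(a_t^\theta,1)\in\RR^{d+1},\qquad a^\theta_t=\partial_\theta\log V_t(\theta)\big|_{\theta=\theta^*}.
$$
The vector $a^\theta/2$ is the instrumental variable of \cite{MGO}. Vectors $u\in\RR^{d+1}$ are split in the same way, $u=(u^\theta,u^c)$.

\medskip\noindent{\bf Condition 2.} Almost surely, $V(\theta)/V$ is nonconstant on $[0,1)$ for every $\theta\ne\theta^*$, and the components of $a$ are linearly independent in $L^2[0,1]$.
\medskip

A path without jumps does not identify all the parameters in (\ref{eq:ex}). If $0<\nu(\RR)<\infty$, we therefore condition all statements on the event that $J$ jumps in $(0,1)$. This does not affect the proofs: the event has positive probability, is determined by $J$, and is preserved by the transformation of $J$ used in Section \ref{sec:lik}.

\begin{lemma}
Let $\nu\ne0$ and $\omega_\theta(0)=1$, and let $g_\theta$ and $\partial_\theta g_\theta$ be analytic in $t$. If $\theta\mapsto(\omega_\theta,g_\theta)$ is injective and has an injective derivative at $\theta^*$, then Condition 2 holds. In particular it holds for (\ref{eq:ex}) whenever $\nu\neq0$.
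\end{lemma}

\pf At $t=0$ we have $V_0(\theta)=1$ and $a_0=(0,1)$. A failure of either requirement therefore gives $\bar\omega(t)+\int_{(0,t]}\bar g(t-s)\,d[G]_s\equiv0$, where $(\bar\omega,\bar g)\ne0$ is a difference or a directional derivative of $(\omega_\theta,g_\theta)$. A jump of $G$ forces $\bar g(0)=0$. We may then differentiate the identity in $t$ and repeat the argument. All derivatives of $\bar g$ vanish at $0$, so $\bar g=0$ and $\bar\omega=0$, a contradiction. \eop

\section{The likelihood of sampled GARCH systems}\label{sec:lik}

In this section we find the benchmark with which the ECF method will be compared. Keep the law of $J$ fixed, and let $Q^N_u$ be the law of the returns under
$$
\theta_u=\theta^*+\sqrt h\,u^\theta,\qquad c_u=c^*(1+\sqrt h\,u^c).
$$

Let $\tau_j$ and $z_j$ be the times and sizes of the jumps of $G$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Define
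\begin{gather}
(\K f)(t)=\frac c{V_t}\int_0^tg(t-s)V_sf(s)\,ds,\qquad \R=(I-\K)^{-1},\label{eq:K}\\
k_j(t)=\frac{2z_j\,g(t-\tau_j)}{V_t}1_{\{t\ge\tau_j\}},\qquad
s_j^2(\kappa)=c\big(\kappa V_{\tau_j-}+(1-\kappa)V_{\tau_j}\big).\label{eq:k}
\end{gather}
The operator $\K$ is a Volterra operator with a bounded nonnegative kernel, so $\R$ is bounded and preserves positivity. Also $\sum_j\|k_j\|^2<\infty$. In example (\ref{eq:ex}), $\R k_j(t)=2\gamma z_je^{-(\eta-\gamma c)(t-\tau_j)}/V_t$ for $t\ge\tau_j$.

Take uniform variables $\kappa_j$ on $[0,1]$, standard normal variables $\mathcal N_j$, and a Brownian motion $B$ with ${\rm Var}\,B_t=2t$, all independent of each other and of $J$. Put $\xi_j=s_j(\kappa_j)\mathcal N_j$. Let $P_u$ be the law of $([G],X)$, where
\begin{equation}\label{eq:limit}
X_t=B_t+\int_0^tf_{u,\xi}(s)\,ds,\qquad f_{u,\xi}=\R\Big(u^Ta-\sum_j\xi_jk_j\Big).
\end{equation}
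The path $[G]$ is ancillary and the $\xi_j$ are not observed. The likelihood is
\begin{equation}\label{eq:Lam}
\Lambda(u)=\E_\xi\exp\Big(\frac12\int_0^1f_{u,\xi}\,dX-\frac14\|f_{u,\xi}\|^2\Big),
\end{equation}
where $\E_\xi$ integrates over $\xi$ with $[G]$ and $X$ fixed.

The terms have a direct meaning. A return that contains a jump measures it with a Brownian error $\sqrt h\,\xi_j$. The variance of this error depends on the unseen position $\kappa_j$ of the jump within its interval. The error stays in the inverse system (\ref{eq:inv}) with profile $k_j$, and it is of the same order as a local change of the parameter. The variables $\xi_j$ are familiar from the limit theorem for realized variance \cite[Theorem 5.4.2]{JP} and from the lower bounds of \cite{CDG} for estimating jumps.

For two experiments and a finite set $U$ of parameters, put
$$
\df_U(P,Q)=\inf_M\max_{u\in U}d_{TV}(MP_u,Q_u),
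$$
where $M$ runs over Markov kernels. We say that $Q^N$ converges to $P$ if $\df_U(P,Q^N)$ and $\df_U(Q^N,P)$ tend to $0$ for every finite $U$. We use two facts from Le Cam's theory \cite{LC,vdV}.
\begin{itemize}
\item[(F1)] This convergence is equivalent to convergence in law, under each parameter, of all finite vectors of likelihood ratios.
\item[(F2)] If statistics with values in a Polish space converge in law to $P_u$ under $Q^N_u$ for each $u\in U$, then $\df_U(Q^N,P)\to0$.
\end{itemize}

\begin{theorem}\label{th:limit}
Assume Condition 1 and let $\nu$ be absolutely continuous. Then the experiments $(Q_u^N)$ converge to $(P_u)$.
\end{theorem}

The next lemma is the harder half of the theorem. The other half follows from the analysis of the ECF scores and is proved in Section \ref{sec:an}.

\begin{lemma}\label{lem:sim}
If $\nu$ is absolutely continuous, then $\df_U(P,Q^N)\to0$ for every finite $U$.
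\end{lemma}

\pf \emph{Step 1: an auxiliary experiment.} Given $J$, the law of $X$ depends only on $[G]$, because the $\xi_j$ are symmetric. Hence we can draw $J$ from its conditional law given $[G]$ and treat it as observed. Attach further independent $N(0,R^2)$ variables $w_j$ to the jumps. Let $P^R$ be the experiment in which one observes $J$ and
$$
\zeta_j=w_j+\xi_j,\qquad F_t=B_t+\int_0^tf(s)\,ds,\qquad\text{where } f=\R\Big(u^Ta+\sum_jw_jk_j\Big).
$$
Since $F=X+\int\R\sum_j\zeta_jk_j$, this is the same as observing $(J,X,\zeta)$.

Delete the terms $j>m$ from the sum in $X$. By the Cameron--Martin formula, applied given $(J,\xi,w)$, this costs at most $\E\min(1,\|\R\sum_{j>m}\xi_jk_j\|)$ in total variation. The cost tends to $0$ as $m\to\infty$, uniformly in $R$ and $u$. Next replace $\zeta_j$ by $w_j$ for $j\le m$, at a cost of at most $\E\min(1,R^{-1}\sum_{j\le m}|\xi_j|)$. The third component is now independent of the second given $J$, and its law does not involve $u$, so it can be simulated. Thus $\df_U(P,P^R)\to0$ as $R\to\infty$. It remains to prove that $\df_U(P^R,Q^N)\to0$ for fixed $R$.

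\emph{Step 2: simulated returns.} For $f\in L^2[0,1]$ let $\bar f_n$ be its mean on $I_n$, and let $\Pi^N_f=\bigotimes_nN(0,\exp(\sqrt h\bar f_n))$. Under $\Pi_0^N$, with coordinates $Z_n$,
$$
\log\frac{d\Pi_f^N}{d\Pi_0^N}=\frac{\sqrt h}2\sum_n\bar f_n(Z_n^2-1)-\frac14\|f\|^2+o_P(1).
$$
By (F1) these experiments converge to the observation of $B+\int f$. Both families are Lipschitz in $f$ for total variation, uniformly in $N$, and $L^2$ is separable. A diagonal argument therefore gives kernels which, for every $f$, turn $B+\int f$ into a vector $(Z_n^*)$ whose law is within $o(1)$ of $\Pi_f^N$. We apply them to $F$.

Fix $\rho>0$ and call a jump of $J$ large if its modulus exceeds $\rho$. Renumber the jumps so that the large ones are $(\tau_j,x_j)$, $j\le m$, in chronological order. Let $J^\rho$ be $J$ without them. Let $\tau_j\in I_{n_j}$, and call these intervals marked. We may ignore the event that two of the $n_j$ are equal or adjacent. With (\ref{eq:gauss}) evaluated at $(\theta^*,c^*)$, put
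$$
Y^*_{n_j}=z_j+\sqrt h\,\zeta_j\quad(j\le m),\qquad Y_n^*=\mu_n+\varsigma_nZ_n^*\quad\text{for unmarked }I_n .
$$
This construction does not use $u$. Fix $u\in U$. We show that the distance between the law of $Y^*$ and $Q_u^N$ tends to $0$ when first $N\to\infty$ and then $\rho\to0$. A random quantity that tends to $0$ in probability in this iterated limit will be called negligible.

\emph{Step 3: a perturbed driver.} Primes will refer to the system with parameters $(\theta_u,c_u)$ and a new jump part $J'$. We obtain $J'$ from $J^\rho$ by adding, for $j=1,\dots,m$ in turn, a jump at time $\tau_j'=t_{n_j-1}+\kappa_jh$ of size
\begin{equation}\label{eq:xprime}
x_j'=\frac{\sigma_{\tau_j-}x_j+\sqrt h\,w_j}{\sigma'_{\tau_j'-}} .
\end{equation}
The corresponding jump of $G'$ is $z_j'=z_j+\sqrt h\,w_j$, so $V'$ and its variation are $O_P(1)$. For $t$ in an unmarked interval,
\begin{align*}
V_t'-V_t={}&V_t(\theta_u)-V_t(\theta^*)
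+\sum_{j\le m,\ \tau_j\le t}\big(g_{\theta_u}(t-\tau_j')z_j'^2-g_{\theta_u}(t-\tau_j)z_j^2\big)\\
&+\int_0^tg_{\theta_u}(t-s)(c_uV_s'-cV_s)\,ds
+\int_{(0,t]}g_{\theta_u}(t-s)(V'-V)_{s-}\,d[J^\rho]_s .
\end{align*}
The first line on the right equals $\sqrt h\,V_t\big((u^\theta)^Ta^\theta_t+\sum_{j\le m}w_jk_j(t)\big)+O_P(h)$, uniformly in such $t$. The marked intervals contribute $O_P(h)$ to the integrals, because $J^\rho$ is independent of the $n_j$.

Let $D$ be the supremum of $|V'-V|/\sqrt h$ over the unmarked intervals. Gronwall's inequality gives
$$
D\le C\Big(|u|+\sup_t\Big|\sum_{j\le m}w_jk_j(t)\Big|\Big)+o_P(1),
$$
where $C$ depends on $J$ but not on $\rho$. By summation by parts and Doob's inequality, the supremum on the right has second moment at most $CR^2\sum_jz_j^2$ given $J$. So $D$ is asymptotically bounded in probability, uniformly in $\rho$.

Put $f^N=(c_uV'-cV)/(\sqrt h\,cV)$ on the unmarked intervals and $f^N=0$ elsewhere. The equation for $V'-V$ gives, in $L^2$,
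$$
f^N=u^Ta+\sum_{j\le m}w_jk_j+\K f^N+O(D\,[J^\rho]_1)+o_P(1).
$$
Both $[J^\rho]_1$ and $\|\sum_{j>m}w_jk_j\|$ tend to $0$ in probability with $\rho$. Hence
\begin{equation}\label{eq:fN}
\|f^N-f\|\ \text{ is negligible.}
\end{equation}
The bound on $D$ also shows that on $I_{n_j}$ the process $V'$ tends uniformly to $V_{\tau_j-}$ before $\tau_j'$ and to $V_{\tau_j}$ from $\tau'_j$ on.

We claim that the law of $J'$ tends to that of $J$ in total variation. Redrawing the large jump times uniformly within their intervals does not change their law. Now condition on $J^\rho$, the times, and the $\kappa_j,w_j$ with $j\le m$. The $x_j$ are then i.i.d.\ with a Lebesgue density. By (\ref{eq:xprime}), $x_j'$ is an affine function of $x_j$. Its coefficients depend only on $x_1,\dots,x_{j-1}$ and tend to those of the identity in probability. Affine maps act continuously on densities in $L^1$, so the claim follows by successive conditioning. Consequently the law of the returns $Y'$ is within $o(1)$ of $Q_u^N$.

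\emph{Step 4: comparison.} Condition on $J$, $w$ and $\kappa$, and replace the law of $Z^*$ by $\Pi_f^N$. Then $Y'$ and $Y^*$ both have independent Gaussian coordinates.

On a marked interval, (\ref{eq:parts}) shows that the integral of $\sigma'_-$ against $J^\rho$ is $o_P(\sqrt h)$. Therefore
$$
\mu'_{n_j}=z_j+\sqrt h\,w_j+o_P(\sqrt h),\qquad \varsigma'^2_{n_j}=h\,s_j^2(\kappa_j)+o_P(h).
$$
The leading terms are the mean and variance of $Y^*_{n_j}$, so the Hellinger distance in these $m$ coordinates tends to $0$.

In the other coordinates the squared Hellinger distance is at most a constant times
$$
\sum_{\rm unmarked}\Big(\log\frac{\varsigma_n'^2}{\varsigma_n^2}-\sqrt h\bar f_n\Big)^2+\sum_{\rm unmarked}\frac{(\mu_n'-\mu_n)^2}h .
$$
The quantity $(\varsigma_n'^2/\varsigma_n^2-1)/\sqrt h$ is the $V$-weighted mean of $f^N$ on $I_n$. Since $f^N$ is bounded in probability and the step function $(\bar f_n)$ tends to $f$ in $L^2$, the first sum is negligible by (\ref{eq:fN}).

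The second sum is $\sum_n(\int_{I_n}H\,dJ^\rho)^2$, where $H=(\sigma'-\sigma)_-/\sqrt h$ on the unmarked intervals and $H=0$ elsewhere. The process $H$ is predictable for the filtration of $J^\rho$ enlarged at time $0$ by the large jumps and their $\kappa_j,w_j$. It is bounded by a constant times $D$. If we truncate it at a level $A$, the sum has expectation at most $2A^2(\nu_2(\rho)+h(\E J_1^\rho)^2)$. Thus the second sum is negligible too. Averaging over $J$, $w$ and $\kappa$ completes the proof. \eop

Under local asymptotic mixed normality (LAMN) the limiting log-likelihood is a quadratic function of the parameter. This fails here.

\begin{theorem}\label{th:nolamn}
Assume Condition 1, $\nu\ne0$ and $g(0)>0$. Let $u$ be such that almost surely $u^Ta_t>0$ for almost all $t$. Then $y\mapsto\log\Lambda(yu)$ is not almost surely a quadratic polynomial. If $\nu$ is also absolutely continuous, the model $(Q^N_{yu})_{y\in\RR}$ is not LAMN.
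\end{theorem}

The direction $u=(0,1)$ always qualifies. In (\ref{eq:ex}) every coordinate direction qualifies up to sign, so LAMN fails even if only one of $\beta,\eta,\gamma,c$ is unknown.

\medskip\pf Fix a path $J$ with a jump, and suppose that the function is almost surely quadratic given $J$. Put $\phi_0=\R(u^Ta)$ and $\Xi=\R\sum_j\xi_jk_j$. By positivity $\langle\phi_0,\R k_j\rangle>0$, so $\langle\phi_0,\Xi\rangle$ is nondegenerate. Define
$$
C_X(\phi)=\log\E_\xi\exp\Big(-\frac12\int\Xi\,dX+\frac12\langle\Xi,\phi\rangle-\frac14\|\Xi\|^2\Big).
$$
The $\xi_j$ are uniformly sub-Gaussian. On any fixed finite-dimensional subspace, $C_X$ is therefore almost surely a finite, smooth and convex log-Laplace transform. Moreover $C_X(y\phi_0)$ differs from $\log\Lambda(yu)$ by a quadratic polynomial.

Adding $\phi$ to the argument of $C_X$ is the same as subtracting $\int\phi$ from $X$, and this preserves null sets. For each $\phi$ we thus have almost surely, first for rational $x$ and then by continuity for all $x$,
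$$
C_X(x\phi+y\phi_0)=C_0(x)+yC_1(x)+y^2C_2(x),\qquad C_2(x)>0 .
$$
The Hessian determinant is nonnegative. Its leading coefficient in $y$ gives $C_2\ddot C_2\ge2\dot C_2^2$, where dots denote derivatives in $x$. So $1/C_2$ is concave and positive on $\RR$, and hence constant. It follows that $C_2(0)$, as a function of $X$, is invariant under all Cameron--Martin shifts. By the zero-one law for these shifts it is almost surely constant. Given $J$, the family $(P_{yu})$ is then a Gaussian shift with a nonrandom information $\mathcal I$.

If $\kappa=(\kappa_j)$ were observed, we would have a Gaussian shift with information
\begin{align*}
\mathcal I(\kappa)&=\Big\langle\phi_0,\Big(2I+\sum_js_j^2(\kappa_j)\,\R k_j\otimes\R k_j\Big)^{-1}\phi_0\Big\rangle\\
&=\min_w\Big\{\frac12\Big\|\phi_0-\sum_jw_j\R k_j\Big\|^2+\sum_j\frac{w_j^2}{s_j^2(\kappa_j)}\Big\}.
\end{align*}
Hiding $\kappa$ increases Hellinger affinities, so $e^{-y^2\mathcal I/8}\ge\E_\kappa e^{-y^2\mathcal I(\kappa)/8}$. Letting $y\to\infty$ gives $\mathcal I\le\operatorname{ess\,inf}\mathcal I(\kappa)$. On the other hand ${\rm Var}\,\xi_j=s_j^2(1/2)$. The best linear unbiased estimator of $y$ thus has variance $1/\bar{\mathcal I}$, where $\bar{\mathcal I}=\mathcal I(\frac12,\frac12,\dots)$. The Cram\'er--Rao inequality gives $\bar{\mathcal I}\le\mathcal I$.

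The minimizer $\bar w$ for $\bar{\mathcal I}$ is nonzero. Each $s_j^2$ is strictly decreasing, since $V_{\tau_j}-V_{\tau_j-}=g(0)z_j^2>0$, and the $s_j^2$ are uniformly bounded above and below. Insert $\bar w$ into the formula for $\mathcal I(\kappa)$. For $m$ large enough we get $\mathcal I(\kappa)<\bar{\mathcal I}$ on the event $\{\kappa_j\le1/4,\ j\le m\}$, which has positive probability. This is a contradiction. The last assertion follows from Theorem \ref{th:limit} and (F1). \eop

\section{ECF method for sampled GARCH systems}\label{sec:method}

As in \cite{MGO}, we apply the ECF to the estimated noise (\ref{eq:inv}). Cosine statistics of high-frequency returns were used for volatility estimation in \cite{TT,JT}, because they are little affected by jumps. Their bias can nevertheless be much larger than $N^{-1/2}$. In fact the Brownian variance cannot be estimated at rate $\sqrt N$ uniformly over jumps of activity greater than one \cite{JR}. In our model the bias is, to the order needed, constant in time, and the last coordinate of $a$ absorbs it. This parallels the result of Drost and Klaassen \cite{DK} that an unknown noise density in a discrete GARCH model costs only a scale parameter. Since the limiting likelihood is not quadratic, the last stage is an estimator of Pitman's type \cite{Pi} in place of a Newton step.

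Fix a frequency $\lambda>0$, a threshold $\delta>0$, and a bounded uniformly continuous loss $\ell:\RR^d\to[0,\infty)$. Put
$$
\Phi_n(\theta)=h\sum_{i\le n}\cos(\lambda\varepsilon_i(\theta)),\qquad
\psi(z)=\frac{2(1-\cos\lambda z)}{\lambda^2},\qquad b_\lambda=c\,e^{-\lambda^2c/2}.
$$
The method has three stages.
\begin{enumerate}
\item Let $\tilde\theta$ minimize $\max_n|\Phi_n(\theta)-t_n\Phi_N(\theta)|$ over $\Theta$. Put $\hat c=-2\lambda^{-2}\log\Phi_N(\tilde\theta)$ and $\hat b_\lambda=\hat c\,e^{-\lambda^2\hat c/2}$.

\item For $t\in I_n$ put
$$
\hat V_t=v_n(\tilde\theta),\qquad \hat a_t=(\partial_\theta\log v_n(\tilde\theta),1),\qquad
\hat x_t=\sqrt N\,\psi(\varepsilon_n(\tilde\theta))/\hat b_\lambda .
$$
Define $\hat\K$ and $\hat\R$ by (\ref{eq:K}), using $\hat c$, $g_{\tilde\theta}$ and $\hat V$. For each $n$ with $|Y_n|>\delta$ put
$$
\hat k_n(t)=2Y_n\Big(1-\frac\delta{|Y_n|}\Big)\frac{g_{\tilde\theta}(t-t_n)}{\hat V_t}1_{\{t>t_n\}} .
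$$
Let $\hat\xi_n$ be independent variables built like the $\xi_j$, with $\hat c$, $v_n(\tilde\theta)$, $v_{n+1}(\tilde\theta)$ in place of $c$, $V_{\tau_j-}$, $V_{\tau_j}$. Let $\hat q$ be the probability density on $\RR^{d+1}$ given by
\begin{equation}\label{eq:qhat}
\hat q(u)\propto\E_{\hat\xi}\exp\Big(-\frac14\Big\|\hat\R\Big(\hat x-u^T\hat a+\sum_n\hat\xi_n\hat k_n\Big)\Big\|^2\Big).
\end{equation}

\item For a density $q$ on $\RR^{d+1}$, let $q^\theta$ be the marginal of its first $d$ coordinates. Define a function and a probability measure on $\RR^d$ by
$$
r_q(y)=\int\ell(y-v)q^\theta(v)\,dv,\qquad \pi_q^\delta(dy)\propto e^{-r_q(y)/\delta}q^\theta(y)\,dy .
$$
Draw $y$ from $\pi^\delta_{\hat q}$ and put $\hat\theta_N=\tilde\theta+\sqrt h\,y$.
\end{enumerate}
If $\hat c\notin(0,\infty)$ or the components of $\hat a$ are linearly dependent, put $\hat\theta_N=\tilde\theta$. The random draw is a smoothed minimization of the posterior risk $r_{\hat q}$. It spares us the assumption that the minimizer is unique. No stage uses the law of $L$.

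\section{Analysis of the ECF method for sampled GARCH systems}\label{sec:an}

In this section $\nu$ is arbitrary. The data are generated by any sequence $(\theta_N,c_N)\to(\theta^*,c^*)$, with the same $W$ and $J$. Before passing to the limit, $G$, $V$ and $L$ refer to $(\theta_N,c_N)$. Stable convergence means convergence in law jointly with every function of $J$.

For a continuous path $S$ with $S_0=0$ define, by integration by parts,
$$
(\K dS)(t)=\frac c{V_t}\int_0^tg(t-s)V_s\,dS_s,\qquad (\W S)_t=S_t+\int_0^t\R(\K dS)\,ds .
$$
If $S=\int x$, then $\W S=\int\R x$. Put $Z_n=\Delta_nW/\sqrt h$ and
$$
U_t^N=\sqrt N\sum_{n\le Nt}(Y_n^2-\Delta_n[G]),\qquad
B_t^N=\frac{\sqrt h}{b_\lambda}\sum_{n\le Nt}\big(\psi(\sqrt cZ_n)-\E\psi(\sqrt cZ_n)\big).
$$
The first lemma is a joint version, with moving parameters, of \cite[Theorem 5.4.2]{JP}, and it is proved by the same method.

\begin{lemma}\label{lem:rv}
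The pair $(U^N,B^N)$ converges stably in the Skorokhod space to $(U,B^\lambda)$, where
$$
U_t=c\int_0^tV_s\,dB_s+2\sum_{\tau_j\le t}z_j\xi_j .
$$
Here $(B,B^\lambda)$ is a Brownian motion in the plane, independent of $(J,\xi)$, and ${\rm Var}(B_1^\lambda-B_1)\to0$ as $\lambda\to0$.
\end{lemma}

\pf Outside an event of small probability nothing changes if we remove the jumps of $J$ above a high level and truncate the integrand $\sigma_-$ at a high level. So we may take both to be bounded. Let $G^\rho$ be the integral of $\sigma_-$ against the compensated jumps of modulus at most $\rho$, and put $\bar G=G-G^\rho$. Replacing $G$ by $\bar G$ changes the $n$th summand of $U^N$ by
$$
2\int_{I_n}(G_{s-}-G_{t_{n-1}})\,dG^\rho_s+2\int_{I_n}(G^\rho_{s-}-G^\rho_{t_{n-1}})\,d\bar G_s .
$$
The martingale part of this expression has second moment at most $C\nu_2(\rho)h^2$. Its drift part has absolute mean at most $C\nu_2(\rho)^{1/2}h^{3/2}$. The constant does not depend on $\rho$, since the driver of $\bar G$ has the same mean as $L$ and no larger variance. By Doob's inequality the uniform norm of the change in $U^N$ has mean at most $C\nu_2(\rho)^{1/2}$. The small jumps can likewise be dropped from $U$.

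It remains to treat $\bar G$, which has finitely many jumps. Condition on $J$. On an interval without such a jump, the summand is $chV_{t_{n-1}}(Z_n^2-1)$ plus an error. The errors are independent, their means add up to $O(h)$, and their variances add up to $o(h)$ because $\sigma$ has bounded variation. On the interval $I_{n_j}$ containing $\tau_j$, the summand is
$$
2z_j\sqrt c\int_{I_{n_j}}\sigma\,dW+o_P(\sqrt h).
$$
The main term is Gaussian and independent of the other intervals. Its variance is $4z_j^2h\,(s_j^2(\kappa_j^N)+o(1))$, where $\kappa_j^N=N\tau_j-n_j+1$. The $\kappa_j^N$ converge stably to independent uniform variables by the Riemann--Lebesgue lemma, because the $\tau_j$ have a joint density given the rest of $J$. The functional central limit theorem for the remaining independent summands gives the convergence. Finally $\psi(\sqrt cZ_1)/b_\lambda\to Z_1^2$ in $L^2$ as $\lambda\to0$. \eop

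Put $\bar\psi_N=\E\psi(L_h/\sqrt h)$. This number depends on the unknown noise. Define the score process
$$
S_t^N(\theta)=\frac{\sqrt h}{b_\lambda}\sum_{n\le Nt}\big(\psi(\varepsilon_n(\theta))-\bar\psi_N\big).
$$

\begin{lemma}\label{lem:score}
(i) The process $S^N(\theta_N)$ converges stably to the continuous process
$$
S^\lambda_t=B_t^\lambda-\int_0^t\Big(\K dB+\sum_j\xi_jk_j\Big)ds .
$$
(ii) Uniformly in $t$ and $\theta$,
$$
\sqrt h\big(S_t^N(\theta)-S^N_t(\theta_N)\big)=-(\theta-\theta_N)^T\int_0^ta_s^\theta\,ds+o_P(1)|\theta-\theta_N|+O_P(1)|\theta-\theta_N|^2 .
$$
(iii) Uniformly in $n$ and $\theta$,
$$
\Phi_n(\theta)=\int_0^{t_n}\exp\Big(-\frac{\lambda^2cV_s}{2V_s(\theta)}\Big)ds+o_P(1).
$$
\end{lemma}

\pf We may assume that the jumps are bounded, which changes $\bar\psi_N$ only by $O(h)$. From (\ref{eq:inv}),
\begin{equation}\label{eq:filter}
\sqrt N\big(v_n(\theta)-V_{t_{n-1}}(\theta)\big)=\int_{(0,t_{n-1}]}g_\theta(t_{n-1}-s)\,dU_s^N+O_P(\sqrt h).
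\end{equation}
By summation by parts this is $O_P(1)$, uniformly in $n$ and $\theta$. The same holds for the derivatives in $\theta$.

Put $\varepsilon_n^0=Y_n/\sqrt{hV_{t_{n-1}}}$, $M_n=\sup_{t\in I_n}|L_t-L_{t_{n-1}}|$ and $\Gamma_n=M_n\Delta_n[L]/\sqrt h$. By (\ref{eq:parts}) we have $|\varepsilon_n^0-\Delta_nL/\sqrt h|\le C\Gamma_n$ with $C=O_P(1)$. H\"older's inequality gives
$$
\E\min(1,\Gamma_n)\le\E\Gamma_n^{2/3}\le(\E M_n^2/h)^{1/3}(\E\Delta_n[L])^{2/3}=O(h^{2/3}).
$$
As $\psi$ is bounded and Lipschitz, $\sqrt h\sum_n|\psi(\varepsilon^0_n)-\psi(\Delta_nL/\sqrt h)|=O_P(h^{1/6})$. The variables $\psi(\Delta_nL/\sqrt h)-\psi(\sqrt cZ_n)$ are i.i.d.\ and their variance tends to $0$. By Kolmogorov's inequality, uniformly in $t$,
\begin{equation}\label{eq:ideal}
\frac{\sqrt h}{b_\lambda}\sum_{n\le Nt}\big(\psi(\varepsilon_n^0)-\bar\psi_N\big)=B_t^N+o_P(1).
\end{equation}

Next, $h\sum_n\Gamma_n\le\sqrt h\,[L]_1\max_nM_n\to0$ and $\E|J_h|=o(\sqrt h)$. Hence
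\begin{equation}\label{eq:l1}
h\sum_n|\varepsilon_n^0-\sqrt cZ_n|=o_P(1).
\end{equation}
Let $\chi(z)=z\sin(\lambda z)/\lambda$. Then $\E\chi(\sqrt cZ_n)=b_\lambda$ and $|\chi(x)-\chi(z)|\le C|x-z|+C|z|\min(1,|x-z|)$. Take weights $p_n$ that depend on $L$ up to time $t_{n-1}$ and satisfy $\max_n|p_n|=O_P(1)$. By (\ref{eq:l1}), the Cauchy--Schwarz inequality and Doob's inequality,
\begin{equation}\label{eq:lln}
\sup_t\Big|h\sum_{n\le Nt}p_n\big(\chi(\varepsilon_n^0)-b_\lambda\big)\Big|=o_P(1).
\end{equation}
By (\ref{eq:filter}), relations (\ref{eq:l1}) and (\ref{eq:lln}) also hold for $\varepsilon_n(\theta_N)$.

The function $x\mapsto\psi(e^{-x/2}z)$ has derivative $-\chi(e^{-x/2}z)$. Its second derivative is $O(1+z^2)$ for bounded $x$, and $h\sum_n(\varepsilon_n^0)^2=O_P(1)$. Expand it at $x=0$ and evaluate at $x=\log(v_n(\theta_N)/V_{t_{n-1}})=O_P(\sqrt h)$. By (\ref{eq:ideal}) and (\ref{eq:lln}),
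$$
S^N_t(\theta_N)=B_t^N-h\sum_{n\le Nt}\frac{\sqrt N(v_n(\theta_N)-V_{t_{n-1}})}{V_{t_{n-1}}}+o_P(1).
$$
Now (i) follows from (\ref{eq:filter}), summation by parts and Lemma \ref{lem:rv}, because
$$
\frac1{V_t}\int_{(0,t]}g(t-s)\,dU_s=(\K dB)(t)+\sum_j\xi_jk_j(t).
$$
The same expansion with $z=\varepsilon_n(\theta_N)$ and $x=\log(v_n(\theta)/v_n(\theta_N))$ gives (ii).

For (iii), fix $\theta$. By (\ref{eq:filter}) and (\ref{eq:l1}) we can replace $\varepsilon_n(\theta)$ by $Z_n(cV_{t_{n-1}}/V_{t_{n-1}}(\theta))^{1/2}$. These variables are independent given $J$, so the law of large numbers applies. The convergence is uniform because $\Phi_n(\theta)$ is Lipschitz in $(t_n,\theta)$ with a constant that is $O_P(1)$. \eop

By Lemma \ref{lem:rv} and the definition of $\W$,
\begin{equation}\label{eq:lam0}
\W S^\lambda=B-\int\R\sum_j\xi_jk_j+\W(B^\lambda-B).
\end{equation}
The last term tends to $0$ uniformly, in probability, as $\lambda\to0$. The rest is the process $X$ under $P_0$.

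\medskip\noindent{\bf Proof of Theorem \ref{th:limit}:} By Lemma \ref{lem:sim} it remains to show that $\df_U(Q^N,P)\to0$. Consider $S^N(\theta^*)$ with $\bar\psi_N$ computed at $c^*$. This is a statistic of the local experiment. We have
$$
\bar\psi_N=2\lambda^{-2}\big(1-e^{-\lambda^2c_N/2}\,\E\cos(\lambda J_h/\sqrt h)\big),
$$
so passing from $c^*$ to $c_u$ adds $b_\lambda\sqrt h\,(u^c+o(1))$ to it. By Lemma \ref{lem:score}, under $Q_u^N$ our statistic converges in law to $S^\lambda+\int u^Ta$. Jointly, the realized variance process converges to $[G]$. Letting $\lambda$ tend to $0$ slowly enough with $N$, we get for all $u\in U$ the same limit with $B$ in place of $B^\lambda$. The map $\W$ depends only on $[G]$, and by (\ref{eq:lam0}) it carries this limit to $P_u$. Now apply (F2). \eop

For a continuous path $x$, let $q^\delta(\cdot\,;x)$ be the density proportional to (\ref{eq:Lam}), with $X$ replaced by $x$ and $k_j$ replaced by $k_j^\delta=(1-\delta/|z_j|)_+k_j$. Only finitely many $k_j^\delta$ are nonzero. We can now describe the estimation error.

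\begin{theorem}\label{th:err}
Assume Conditions 1 and 2, with $\nu$ arbitrary, and let $(\theta_N,c_N)\to(\theta^*,c^*)$. Then $\sqrt N(\hat\theta_N-\theta_N)$ converges in law to a draw from $\pi^\delta_q$ with the random density $q=q^\delta(\cdot\,;\W S^\lambda)$.
\end{theorem}

\pf By Lemma \ref{lem:score}(iii), the criterion of the first stage converges uniformly to a continuous function. By Condition 2 this function vanishes only at $\theta^*$. So $\tilde\theta$ and $\hat c$ are consistent. The criterion is a constant multiple of $\sqrt h\max_n|S^N_{t_n}(\theta)-t_nS^N_1(\theta)|$. By (i) it is $O_P(\sqrt h)$ at $\theta_N$, and hence at $\tilde\theta$. By Condition 2,
$$
y\mapsto\sup_t\Big|y^T\Big(\int_0^ta^\theta-t\int_0^1a^\theta\Big)\Big|
$$
is almost surely a norm. Therefore (ii) gives $\tilde\theta-\theta_N=O_P(\sqrt h)$.

Put $u_N=\sqrt N(\theta_N-\tilde\theta,\ \bar\psi_N/\hat b_\lambda)$. By (ii) the primitive $\hat S$ of $\hat x-u_N^T\hat a$ equals $S^N(\theta_N)+o_P(1)$ uniformly, so it converges stably to $S^\lambda$. Let $\hat X$ be the primitive of $\hat\R(\hat x-u_N^T\hat a)$. Expanding the square in (\ref{eq:qhat}) gives
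\begin{equation}\label{eq:recentre}
\hat q(u_N+v)\propto\E_{\hat\xi}\exp\Big(\frac12\int\hat f\,d\hat X-\frac14\|\hat f\|^2\Big),\qquad
\hat f=\hat\R\Big(v^T\hat a-\sum_n\hat\xi_n\hat k_n\Big).
\end{equation}

We use the following continuity property. Let $\phi_N\to\phi$ in $L^1$, with bounded suprema and variations, and let $S_N\to S$ uniformly, with $S$ continuous. Then $\int_0^t\phi_N\,dS_N\to\int_0^t\phi\,dS$. To see this, approximate $S$ by a smooth path and integrate by parts.

The functions $\hat V$ and $\hat a$ converge to $V$ and $a$ in $L^2$, with suprema and variations $O_P(1)$. Hence $\hat\R\to\R$ in operator norm, and $\hat X$ converges stably to $\W S^\lambda$. With probability tending to one, every return with $|Y_n|>\delta$ contains one of the finitely many jumps with $|z_j|>\delta/2$. For these jumps $\hat k_{n_j}\to k_j^\delta$, where we set $\hat k_n=0$ if $|Y_n|\le\delta$, and the variance functions of the $\hat\xi_{n_j}$ converge to $s_j^2$. The functions $\hat\R\hat a$ and $\hat\R\hat k_{n_j}$ have variation $O_P(1)$, since $\hat\R=I+\hat\K\hat\R$. So their Gram matrix and their integrals against $\hat X$ converge jointly.

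Given the positions $\kappa_j$, the integrand in (\ref{eq:recentre}) times the density of $\hat\xi$ is a Gaussian function of $(v,\hat\xi)$ determined by these finitely many numbers. Its quadratic form is nondegenerate in the limit, uniformly in the $\kappa_j$, because the components of $\R a$ are linearly independent and the variances are bounded. By dominated convergence, $\hat q(u_N+\cdot)$ converges in law in $L^1(\RR^{d+1})$ to $q^\delta(\cdot\,;\W S^\lambda)$. Finally, $q\mapsto\pi_q^\delta$ is continuous in total variation and commutes with translations, and $\sqrt N(\hat\theta_N-\theta_N)=y-u_N^\theta$. \eop

\section{Efficiency of the ECF method for sampled GARCH systems}

Let $q^0$ be the density proportional to $\Lambda$; the proof below shows that $\Lambda$ is integrable. Define
\begin{equation}\label{eq:risk}
r^*(\ell)=\E_{P_0}\inf_{y\in\RR^d}\frac{\int\ell(y-u^\theta)\Lambda(u)\,du}{\int\Lambda(u)\,du}=\E_{P_0}\inf_yr_{q^0}(y).
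\end{equation}

\begin{theorem}\label{th:eff}
Assume Conditions 1 and 2, and let $\ell\ge0$ be bounded and uniformly continuous.

(a) Let $\nu$ be absolutely continuous. Every sequence of estimators $T_N$, even one that uses the law of $J$, satisfies
$$
\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{|u|\le R}\E_{Q_u^N}\,\ell\big(\sqrt N(T_N-\theta_u)\big)\ge r^*(\ell).
$$

(b) Let $\nu$ be arbitrary. For every sequence $(\theta_N,c_N)\to(\theta^*,c^*)$, the ECF estimator of Section \ref{sec:method} satisfies
$$
\lim_{\delta\to0}\lim_{\lambda\to0}\lim_{N\to\infty}\E_{\theta_N,c_N}\,\ell\big(\sqrt N(\hat\theta_N-\theta_N)\big)=r^*(\ell).
$$
\end{theorem}

\pf We begin with Pitman's argument in the limit experiment. Put
$$
A=\R a,\qquad T=\Big(\int AA^T\Big)^{-1}\int A\,dX,\qquad X^\perp=X-T^T\int A .
$$
A change of $u$ translates $T$ and leaves $X^\perp$ unchanged. If $X$ is replaced by $B$, then given $[G]$ the vector $T$ is nondegenerate Gaussian and independent of $X^\perp$. Since $\Lambda(u)$ is the density of $P_u$ with respect to this reference law, it is proportional in $u$ to the conditional $P_0$-density of $T$ given $([G],X^\perp)$, evaluated at $T-u$. This has three consequences.

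First, $\Lambda$ is integrable. Second, if $u$ is drawn from $q^0$, then $T-u$ is a conditionally independent copy of $T$. So every randomized estimator $y$ for which the conditional law of $y-T^\theta$ depends only on $([G],X^\perp)$ satisfies
\begin{equation}\label{eq:pitman}
\E_{P_0}\ell(y)=\E_{P_0}r_{q^0}(y).
\end{equation}
Third, $q^\delta=q^\delta(\cdot\,;X)$ is the corresponding conditional density for the law $P_0^\delta$ in which the $k_j$ are replaced by $k_j^\delta$. By the Cameron--Martin formula, $P_0^\delta\to P_0$ in total variation. The mean $L^1$ distance of two conditional densities is at most twice the $L^1$ distance of the joint laws. Hence
\begin{equation}\label{eq:qdelta}
\E_{P_0}\int|q^\delta-q^0|\to0\qquad(\delta\to0).
\end{equation}

(a) Take the uniform prior on the ball $\mathcal B_R$ of radius $R$. When the true value is $u$, the posterior recentred at $u$ is distributed as the normalized restriction of $q^0$ to $\mathcal B_R-u$ under $P_0$. The Bayes risk in the limit experiment is therefore at least
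$$
r^*(\ell)-\frac{\sup\ell}{|\mathcal B_R|}\int_{\mathcal B_R}\E_{P_0}\Big[\int_{v\notin\mathcal B_R-u}q^0(v)\,dv\Big]du ,
$$
which tends to $r^*(\ell)$ as $R\to\infty$. The map $u\mapsto P_u$ is uniformly continuous in total variation, and $\ell$ is uniformly continuous. So the prior can be replaced by one with finite support, with an arbitrarily small error. Lemma \ref{lem:sim} transfers the bound to $Q^N$.

(b) By Theorem \ref{th:err}, relation (\ref{eq:lam0}) and the continuity of $x\mapsto q^\delta(\cdot\,;x)$, the two inner limits give $\E_{P_0}\ell(y)$, where $y$ is drawn from $\pi^\delta_{q^\delta}$. This estimator commutes with translations, so (\ref{eq:pitman}) applies.

Write $r=r_{q^0}$ and fix $\epsilon>0$. By (\ref{eq:qdelta}), $\sup|r_{q^\delta}-r|\le\epsilon$ with probability tending to one. On this event
$$
\pi^\delta_{q^\delta}\big(r>\inf r+4\epsilon\big)\le e^{-\epsilon/\delta}\Big/\int_{\{r<\inf r+\epsilon\}}(q^\delta)^\theta .
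$$
The denominator has a positive limit in probability, because $r$ is continuous and $q^0$ is positive. Thus $r(y)\to\inf r$ in probability, and bounded convergence completes the proof. \eop

The innermost limit in (b) does not depend on the sequence $(\theta_N,c_N)$, so it is uniform over $|u|\le N^{1/4}$. For a given system and noise law, letting $\lambda$ and $\delta$ decrease suitably slowly with $N$ then gives equality in (a). Hence $r^*(\ell)$ is the exact local asymptotic minimax risk when $\nu$ is absolutely continuous. With fixed small $\lambda$ and $\delta$ the method is essentially asymptotically efficient, in the terminology of \cite{MGO}.

\section{Discussion}

The obstacle to unknown noise noted in \cite{MGO} is that the instrumental variable has nonzero mean, so a wrong characteristic function biases the estimate. Here the unknown centring $\bar\psi_N$ only translates the last coordinate of (\ref{eq:qhat}), and that coordinate is integrated out. The same coordinate is already lost when $c$ is unknown. Within the assumptions of Theorem \ref{th:eff}(a), knowledge of the drift and the L\'evy measure therefore gives no first-order advantage.

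The direct analogue of the estimator in \cite{MGO} replaces the last two stages by a least squares fit of $\hat x$ on $\hat a$. Put $M=\int aa^T$. By the proof of Theorem \ref{th:err}, its normalized error converges to the first $d$ coordinates of $M^{-1}\int a\,dS^\lambda$. As $\lambda\to0$, the covariance of this vector given $J$ tends to
$$
M^{-1}\Big(2\int(a-\K^*a)(a-\K^*a)^T+\sum_js_j^2(\tfrac12)\langle a,k_j\rangle\langle a,k_j\rangle^T\Big)M^{-1},
$$
where $\K^*$ is the adjoint of $\K$. Deleting $\K$ and the $k_j$ leaves $2M^{-1}$, which is the formula of \cite{MGO} for Gaussian noise. The additional terms come from inverting a continuous-time system by a discrete recursion, and they persist however fine the sampling is.

The results have several limits. The time interval is fixed, $c$ is positive, and $c$ is a nuisance parameter. The parameter $\theta$ describes the response to the full quadratic variation. We make no claim about the mean reversion rate $\eta-\gamma c$ of \cite{KLM}, which involves $c$. Absolute continuity of $\nu$ is used only in Step 3 of Lemma \ref{lem:sim}, and we have no matching lower bound for a known singular L\'evy measure. Finally, the convergence in Theorem \ref{th:eff}(b) is pointwise in the noise law. We have not shown that a single data-driven choice of $\lambda$ and $\delta$ attains $r^*(\ell)$ exactly for all noise laws.

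\end{document}
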